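# CORE-Test: The Optimal Trade-off Between Rounds and Queries for Testing Positive Semidefiniteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a symmetric matrix is positive semidefinite (PSD) can be tested from a few values $u^\top Av$, independently of its dimension. For one-sided testing at accuracy $\epsilon$ in trace norm, Needell, Swartworth and Woodruff showed that $\tilde\Theta(\epsilon^{-2})$ queries are needed without adaptivity and $\tilde\Theta(\epsilon^{-1})$ with full adaptivity. They asked for the trade-off in between. In this paper, we prove that the complexity with $r$ rounds is
$$\tilde\Theta\Big(\frac1\epsilon+\frac1{\epsilon^2r^4}\Big)\qquad\text{for every } r\ge1 .$$
Thus $\tilde\Theta(\epsilon^{-1/4})$ rounds are necessary and sufficient for $\tilde O(1/\epsilon)$ queries, while the earlier tester used $\tilde\Theta(1/\epsilon)$ rounds. Our tester applies common random reconstruction (CORE), a compression technique from distributed optimization, to a Schur complement that is never formed. The round-dependent lower bound holds for arbitrary linear measurements.

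## 1 Introduction

Checking whether a large symmetric matrix is PSD is a basic task in optimization, where it separates local minima from saddle points. The matrix is often available only implicitly, for example as a Hessian or as a sum of matrices stored on different machines. We consider the problem of distinguishing, for a nonzero symmetric $A\in\mathbb R^{d\times d}$,
$$A\succeq0\qquad\text{from}\qquad\lambda_{\min}(A)\le-\epsilon\|A\|_1, \tag{1}$$
where $\|A\|_1$ is the trace norm. A query is a pair of vectors $(u,v)$ and its answer is $u^\top Av$.

Needell, Swartworth and Woodruff [1] solved (1) with $\tilde O(1/\epsilon)$ queries and one-sided error. The remaining **bottleneck** is adaptivity. Each of their queries depends on the previous answer, so the queries cannot run in parallel. Among their open problems, they asked whether less adaptivity suffices, and what the optimal trade-off between queries and rounds is. We answer both questions for one-sided testers.

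Our starting point is CORE, introduced by Yue et al. [2] to compress gradients. CORE rebuilds a vector from a few Gaussian projections. Its error in a matrix norm is governed by the trace of that matrix, so momentum methods tolerate very strong compression. Since a Gaussian projection of $Ax$ is a single query, this property lets us save rounds without paying in queries.

### 1.1 Related Work

**PSD testing.** Besides the adaptive tester, [1] gives a one-round tester with $O(\epsilon^{-2})$ queries and a Krylov method with $\tilde O(\epsilon^{-4/3})$ queries. It also proves tight one-sided lower bounds for one round and for unlimited rounds. Its adaptive tester is an Oja iteration that uses one Gaussian projection per step, and it is the closest earlier algorithm to ours. A different model, with entry queries to a bounded matrix, is studied in [3, 4].

**Momentum and deflation.** Yue et al. [2] analyze CORE with momentum for convex quadratics. We need indefinite matrices. The analysis of a noisy power method with momentum through Chebyshev polynomials follows De Sa et al. [5]. Running a method until negative curvature shows itself is an idea from Carmon et al. [6]. Removing large eigenvalues by a Nyström approximation is standard [7]. Storing that approximation would cost too many queries here, so we access only its residual.

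**Lower bounds.** Braverman et al. [8] showed that matrix-vector queries to a Wishart matrix leave a Wishart Schur complement. This fails for general linear measurements. For those, Kacham and Woodruff [9] proved nearly logarithmic round lower bounds. Dorn et al. [10] bound the total number of adaptive queries through the posterior mean of an inverse Wishart matrix on an affine slice. We study the same posterior mean, but a bound on the total number of queries cannot detect the effect of rounds. Our device of revealing heavily queried directions is in the spirit of density restoration in lifting theorems [11].

### 1.2 Contributions

Let $Q(\epsilon,r)$ be the least number of queries of a one-sided $r$-round tester for (1).

**Theorem 1.1.** *For all $0<\epsilon\le1/2$, $d\ge1/\epsilon$ and $r\ge1$, with $L=\log(2/\epsilon)$,*
$$c\Big(\frac1\epsilon+\frac1{\epsilon^2r^4L^{12}}\Big)\le Q(\epsilon,r)\le C\Big(\frac{L^3}\epsilon+\frac{L^4}{\epsilon^2r^4}\Big).$$

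The two halves are as follows.

**(A)** We design CORE-Test, which attains the upper bound in every dimension. Whenever it rejects, it has found a vector $x$ with $x^\top Ax<0$.

**(B)** We prove the lower bound. The main step shows that, on an $n\times n$ Wishart matrix with condition number $\kappa$, even $n^2/\mathrm{polylog}\,n$ linear measurements cannot approach the bottom of the spectrum in $o(\sqrt\kappa)$ rounds.

*Table 1: One-sided testers for problem (1).*

| method | rounds | queries |
|---|---|---|
| bilinear sketch [1] | $1$ | $O(\epsilon^{-2})$ |
| Krylov method on a sketch [1] | $\tilde O(\epsilon^{-1/3})$ | $\tilde O(\epsilon^{-4/3})$ |
| Oja iteration [1] | $\tilde O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-1})$ |
| CORE-Test (this work) | $\lceil\epsilon^{-1/4}\rceil$ | $\tilde O(\epsilon^{-1})$ |
| upper and lower bound (this work) | $r$ | $\tilde\Theta(\epsilon^{-1}+\epsilon^{-2}r^{-4})$ |

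**Notation.** We write $|x|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of matrices and linear maps. The positive and negative parts of $A$ are $A_\pm\succeq0$, so $A=A_+-A_-$. For a subspace $H$, $A_H$ is the compression of $A$ to $H$, and $\mathrm{Sym}(H)$ is the space of symmetric matrices on $H$ with the Frobenius inner product. The letters $c,C$ denote positive absolute constants. A tilde hides powers of $\log(1/\epsilon)$.

## 2 Preliminary

**Definition 2.1 (Rounds).** An $r$-round algorithm submits $r$ batches of queries. Each batch depends on the random seed and on the answers to earlier batches. A *linear measurement* is the more general query $\langle Q,A\rangle$ for a matrix $Q$.

**Definition 2.2 (One-sided tester [1]).** A one-sided tester accepts every PSD matrix for every seed. It rejects every nonzero matrix with $\lambda_{\min}(A)\le-\epsilon\|A\|_1$ with probability at least $2/3$.

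We use the following known estimates.

**Fact 2.3** ([12, Theorem 9.1.1]). If $W\in\mathbb R^{d\times b}$ and $g\in\mathbb R^d$ are standard Gaussian and $\mathsf T\subset\mathbb R^d$ is bounded, then
$$\mathbb E\sup_{x\in\mathsf T}\big||W^\top x|-\sqrt b\,|x|\big|\le C\,\mathbb E\sup_{x\in\mathsf T}|\langle g,x\rangle|.$$

Let $\mathsf W(n,\nu)$ be the law of $A=X^\top X/n$, where $X\in\mathbb R^{(n+\nu+1)\times n}$ is standard Gaussian. Its density on $A\succ0$ is proportional to $\det(A)^{\nu/2}e^{-n\operatorname{tr}A/2}$. Put $\rho=\nu/n$.

**Fact 2.4.** Let $n$ be large, $4\le\nu\le n/20$ and $A\sim\mathsf W(n,\nu)$.

1. $\mathbb P(\|A\|>5)\le e^{-cn}$ [12, Section 7.3].
2. $\mathbb P(\|A^{-1}\|\ge8u^2/\rho^2)\le u^{-\nu}$ for $u\ge1$ [13, Proposition 10.4].
3. $\mathbb P(\lambda_{\min}(A)>C_0\rho^2)\le Ce^{-c\nu^2}$ for an absolute $C_0\ge1$. This is Szarek's bound [14] on the $(\nu+2)$-th smallest singular value of a square Gaussian matrix, combined with interlacing.

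A GOE matrix $Z\in\mathrm{Sym}(\mathbb R^n)$ has independent $N(0,2/n)$ coordinates in an orthonormal basis. For large $n$, $\mathbb E\|Z\|\le3$ and $\mathbb P(\|Z\|>3)\le e^{-cn}$.

## 3 Reconstruction on a Schur Complement: Core Idea

Given independent $\xi_1,\dots,\xi_m\sim N(0,I)$, CORE replaces a vector $a$ by
$$\mathrm{CORE}_m(a)=\frac1m\sum_{j=1}^m\langle a,\xi_j\rangle\,\xi_j .$$

**Lemma 3.1** ([2, Lemmas 3.1 and 3.2], up to the constant). *The error $e=\mathrm{CORE}_m(a)-a$ has mean zero, and $\mathbb E\,e^\top Pe\le2\operatorname{tr}(P)|a|^2/m$ for every $P\succeq0$.*

With this estimator, the trace norm controls the total number of queries and the operator norm controls the number of rounds. Used on $A$ itself, it leads to $\tilde O(\epsilon^{-1/2})$ rounds. To go further, we first reduce the operator norm.

Draw a standard Gaussian $W\in\mathbb R^{d\times b}$ and query the small matrix $W^\top AW$ once. For $\gamma>0$ with $W^\top AW+\gamma I\succ0$, define
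$$\hat x=x-W(W^\top AW+\gamma I)^{-1}W^\top Ax,\qquad Bx=A\hat x. \tag{2}$$
Then $B$ is a regularized Schur complement:
$$x^\top Bx=\min_z\big[(x+Wz)^\top A(x+Wz)+\gamma|z|^2\big]\ \ge\ \hat x^\top A\hat x. \tag{3}$$
Computing $\hat x$ takes $b$ queries, and $\mathrm{CORE}_m(Bx)$ takes $m$ more. **The matrix $AW$ is never learned.**

**Lemma 3.2.** *There is an absolute constant $C_1\ge1$ such that the following holds whenever $\lambda=-\lambda_{\min}(A)\ge\epsilon\|A\|_1>0$.*

1. *If $b\lambda>1000\|A\|_1$, then $W^\top AW$ is not PSD with probability at least $0.98$.*
2. *Otherwise, let $\|A\|_1\le\tau\le2\|A\|_1$ and $\gamma=C_1\tau$. With probability at least $0.99$, the matrix $D=\frac b{2\gamma}B$ is defined and*
$$\|D\|\le1,\qquad\|D\|_1\le b,\qquad\lambda_{\min}(D)\le-\epsilon b/(4C_1).$$

**Remark 3.3.** For a one-time cost of $b^2$ queries, the relative size of the negative eigenvalue grows from $\epsilon$ to about $\epsilon b$. Momentum then needs $r\approx(\epsilon b)^{-1/2}$ rounds. This explains the term $b^2\approx\epsilon^{-2}r^{-4}$.

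## 4 CORE for PSD Testing

We use the heavy-ball iteration without friction:
$$x_{-1}=0,\qquad x_0\sim N(0,I),\qquad x_{t+1}=2x_t-x_{t-1}-\mathrm{CORE}_m(Dx_t), \tag{4}$$
with fresh Gaussian vectors at each step.

**Lemma 4.1.** *Let $D$ be symmetric with $\|D\|\le1$, $\|D\|_1\le b$ and $\lambda_{\min}(D)=-\alpha<0$, where $b\ge1$. Suppose that*
$$T\ge2\alpha^{-1/2}\log(10^8b/\alpha^2)\qquad\text{and}\qquad m\ge6400\,bT.$$
*Then, with probability at least $0.97$, some $t\le T$ has $x_t^\top Dx_t<0$.*

Since $\|A\|_1$ is unknown, we try several scales in parallel. Below, $C_2$ is a sufficiently large constant.

> **Algorithm 1: CORE-Test with parameter $b$**
>
> 1. Draw standard Gaussian $W,g,g'$. In one round, query $W^\top AW$ and $g^\top Ag'$. Put $s=|g^\top Ag'|$.
> 2. If $W^\top AW$ is not PSD, reject. Otherwise, if $b>1000/\epsilon$ or $s=0$, accept.
> 3. Put $T=\lceil C_2L/\sqrt{\epsilon b}\,\rceil$ and $m=6400\,bT$.
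> 4. In parallel for $j=0,\dots,\lceil\log_2(10^5/\epsilon)\rceil$, put $\tau=2^js/10$ and $\gamma=C_1\tau$, and run (4) with $D=\frac b{2\gamma}B$. Each step $t=0,\dots,T$ takes two rounds.
>    - Query $W^\top Ax_t$ and compute $\hat x_t$ by (2).
>    - Query $\hat x_t^\top A\hat x_t$ and the $m$ values $\xi_i^\top A\hat x_t$. Reject if $\hat x_t^\top A\hat x_t<0$.
> 5. Accept.

**Theorem 4.2.** *With $b=\min\{\lceil16C_2^2L^2/(\epsilon r^2)\rceil,\ \lfloor1000/\epsilon\rfloor+1\}$, CORE-Test is a one-sided tester. It uses at most $r$ rounds and $O(L^3/\epsilon+L^4/(\epsilon^2r^4))$ queries.*

**Remark 4.3.** Suppose $A$ is a sum of matrices on different machines that share a random generator. Every machine can rebuild all query vectors from the earlier answers. Hence a direction of negative curvature is found in $O(\epsilon^{-1/4})$ rounds with $\tilde O(1/\epsilon)$ real numbers communicated per machine.

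## 5 A Matching Lower Bound

We first show that small Rayleigh quotients of a Wishart matrix take many rounds to find.

**Theorem 5.1.** *Let $n$ be large, $\log^5n\le\nu\le n/20$ and $A\sim\mathsf W(n,\nu)$. Suppose an algorithm makes $q\le n^2/\log^{12}n$ measurements in $r\le n$ rounds. Each measurement is a symmetric $Q_j$ with $\|Q_j\|_F\le1$, and is answered by $\langle Q_j,A\rangle+n^{-3}w_j$ with independent $w_j\sim N(0,2/n)$. Then any unit vector $y$ that it outputs satisfies*
$$\mathbb P\big(y^\top Ay\ge c_0\rho/r\big)\ge0.9,$$
*where $c_0>0$ is an absolute constant.*

Since $\lambda_{\min}(A)\approx\rho^2$, reaching the bottom of the spectrum takes $\Omega(1/\rho)$ rounds.

The proof reveals $A$ completely on a small subspace, chosen so that the measurements are spread out on its complement. We show that the remaining Schur complement $S$ keeps posterior means $\mathbb ES\approx I$ and $\mathbb ES^{-1}\approx I/\rho$. It follows that one round can uncover only an $O(\rho)$ fraction of $A^{-1}$.

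**Theorem 5.2.** *Let $d\ge1/\epsilon$. Every one-sided tester makes $\Omega(1/\epsilon)$ queries. If it has $r\le\epsilon^{-1/4}$ rounds, it makes $\Omega(\epsilon^{-2}r^{-4}L^{-12})$ queries, and this second bound holds even for exact linear measurements.*

The first statement is due to [1]. For $r>\epsilon^{-1/4}$ the term $1/\epsilon$ dominates, so Theorems 4.2 and 5.2 together give Theorem 1.1.

**Remark 5.3.** It is essential that the budget $n^2/\log^{12}n$ in Theorem 5.1 does not depend on $r$ or $\rho$. Any polynomial loss in these parameters would change the exponent $4$.

## 6 Conclusion

We determined the query complexity of one-sided PSD testing in trace norm for every number of rounds, up to logarithmic factors. The optimal strategy is to learn one small compression of the matrix and then run CORE with momentum on its Schur complement. Our lower bound uses one-sided error, and we do not settle the trade-off for two-sided testers or for other Schatten norms.

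## A Deferred Proofs in Section 3

**Proof of Lemma 3.1.** We have $\mathbb E\,\xi\xi^\top=I$ and $\mathbb E\,\xi\xi^\top P\xi\xi^\top=\operatorname{tr}(P)I+2P$. Hence $\mathbb Ee=0$ and $m\,\mathbb E\,e^\top Pe=\operatorname{tr}(P)|a|^2+a^\top Pa$. ∎

**Proof of Lemma 3.2.** *Part 1.* Work in an eigenbasis of $A$ with $\lambda_1=-\lambda$, and let $w_i$ be the rows of $W$. For $z=w_1/|w_1|$,
$$z^\top W^\top AWz=-\lambda|w_1|^2+\sum_{i>1}\lambda_i\langle w_i,z\rangle^2 .$$
The hypothesis forces $b>1000$, so $|w_1|^2\ge b/2$ with probability $0.99$ by Chebyshev's inequality. The sum is at most $100\|A\|_1$ with probability $0.99$ by Markov's inequality. On both events the total is negative.

*Part 2.* Apply Fact 2.3 to the image of the unit ball under $(A_++A_-)^{1/2}$. For an absolute constant $K$, with probability $0.99$,
$$\big||W^\top A_\pm^{1/2}x|-\sqrt b\,|A_\pm^{1/2}x|\big|\le K\sqrt\tau\,|x|\qquad\text{for all }x .$$
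Take $C_1=4000+4K^2$ and put $N=A_+^{1/2}W$. Then
$$\|W^\top A_-W\|\le2b\lambda+2K^2\tau\le\gamma/2,\qquad NN^\top\succeq\tfrac b2A_+-K^2\tau I .$$

The first inequality shows that $B$ is defined. It also shows that the bracket in (3) is at least $-2x^\top A_-x$. Taking $z=0$ in (3) as well, we get $-2A_-\preceq B\preceq A$. By monotonicity of eigenvalues, $\|B\|_1\le2\|A\|_1$ and $-2\lambda\le\lambda_{\min}(B)\le-\lambda$.

Replacing $A$ by $A_+$ in (3) and using the second inequality gives
$$B\preceq A_+^{1/2}\big(I+NN^\top/\gamma\big)^{-1}A_+^{1/2}\preceq A_+^{1/2}\Big(\tfrac12I+\tfrac b{2\gamma}A_+\Big)^{-1}A_+^{1/2}\preceq\frac{2\gamma}bI .$$
Since $2\lambda\le2\gamma/b$, the three claims follow. ∎

## B Deferred Proofs in Section 4

**Proof of Lemma 4.1.** Let $e_t=\mathrm{CORE}_m(Dx_t)-Dx_t$. These errors are martingale differences. Let $U_j$ be the $j$-th Chebyshev polynomial of the second kind, evaluated at $I-D/2$. Then
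$$x_t=U_tx_0-\sum_{s<t}U_{t-1-s}\,e_s. \tag{5}$$
Define $\omega>0$ by $\cosh\omega=1+\alpha/2$, so that $0.9\sqrt\alpha\le\omega\le1$.

Write $u_j(a)$ for the eigenvalue of $U_j$ that corresponds to an eigenvalue $a$ of $D$. For $a>0$ it equals $\sin((j+1)\theta)/\sin\theta$, where $\sin^2\theta=a(1-a/4)$. For $a<0$ it equals $\sinh((j+1)\theta)/\sinh\theta$, where $\theta\le\omega$ and $\sinh^2\theta\ge|a|$. Therefore
$$|a|\,u_j(a)^2\le2e^{2j\omega},\qquad u_j(-\alpha)\ge e^{j\omega},\qquad u_j(a)^2\le\min\{2/a,(j+1)^2\}\ \text{ for }a>0. \tag{6}$$

*Step 1: the most negative coordinate grows.* Let $v$ be a unit eigenvector for $-\alpha$. Once the Gaussian vectors $\xi$ are fixed, $x_T=Mx_0$ for a matrix $M$ that is independent of $x_0$.

First start the iteration at $x_0=v$, and put $h_t=\mathbb E|Dx_t|^2$. By (6), $\operatorname{tr}(D^2U_j^2)\le2be^{2j\omega}$. So (5) and Lemma 3.1 give
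$$h_t\le2\alpha e^{2t\omega}+\frac{4b}m\sum_{s<t}e^{2(t-s)\omega}h_s .$$
By induction, $h_t\le4\alpha e^{2t\omega}$ for $t\le T$. Thus $v^\top Mv$ has mean at least $e^{T\omega}$ and variance at most
$$\frac2m\sum_{s<T}u_{T-1-s}(-\alpha)^2h_s\le\frac{16T}m\,e^{2T\omega}.$$
Hence $|M^\top v|\ge e^{T\omega}/2$ with probability $0.99$.

For Gaussian $x_0$, the coordinate $\langle v,x_T\rangle$ has law $N(0,|M^\top v|^2)$ given $M$. Therefore
$$\mathbb P\big(|Dx_T|\ge\alpha e^{T\omega}/200\big)\ge0.98. \tag{7}$$

*Step 2: without negative curvature, growth is slower.* Let $E_t$ be the event that $x_s^\top Dx_s\ge0$ for all $s\le t$, and put $P=D_+^2+\alpha D_+$. If $x^\top Dx\ge0$, then
$$|Dx|^2\le|D_+x|^2+\alpha\,x^\top D_-x\le x^\top Px .$$
Define $\bar x_t$ by (5) with $e_s1_{E_s}$ in place of $e_s$. On $E_t$ it equals $x_t$. Hence $p_t:=\mathbb E\,\bar x_t^\top P\bar x_t\ge\mathbb E[|Dx_t|^21_{E_t}]$.

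By (6), $\operatorname{tr}(PU_j^2)\le b(2+\alpha(j+1)^2)\le6be^{j\omega}$. Lemma 3.1 now gives
$$p_t\le6be^{t\omega}+\frac{12b}m\sum_{s<t}e^{(t-s)\omega}p_s ,$$
so $p_T\le12be^{T\omega}$ by induction. By Markov's inequality, $E_T$ and the event in (7) occur together with probability at most $480000\,b\alpha^{-2}e^{-T\omega}\le0.01$. Thus $\mathbb P(E_T)\le0.03$. ∎

**Proof of Theorem 4.2.** The algorithm rejects only after finding negative curvature, so it accepts every PSD matrix.

Now suppose $\lambda=-\lambda_{\min}(A)\ge\epsilon\|A\|_1>0$. If $b\lambda>1000\|A\|_1$, step 2 rejects with probability $0.98$. This covers the case $b>1000/\epsilon$.

Otherwise, we first check the scale. Since $\mathbb Es^2=\|A\|_F^2$, we have $s\le10\|A\|_1$ with probability $0.99$. Also, $s$ stochastically dominates $\lambda$ times the absolute value of a product of two independent standard Gaussians. So $s\ge10^{-4}\epsilon\|A\|_1$ with probability $0.98$. On both events some scale $\tau$ lies in $[\|A\|_1,2\|A\|_1]$.

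For this scale, Lemma 3.2 gives $\alpha\ge\epsilon b/(4C_1)$, and Lemma 4.1 applies if $C_2$ is large. By (3), $x_t^\top Dx_t<0$ implies $\hat x_t^\top A\hat x_t<0$. The rejection probability is therefore at least $0.93$.

It remains to count. If $b>1000/\epsilon$, the algorithm uses one round and $O(b^2)$ queries. Otherwise $r\ge10$ for large $C_2$, and $T\le r/4+1$. There are then $2T+3\le r$ rounds and $O(b^2+LbT^2)=O(b^2+L^3/\epsilon)$ queries. In both cases $b^2=O(1+L^4/(\epsilon^2r^4))$. ∎

## C Deferred Proofs in Section 5

Put $\ell=\log n$, $\delta=\ell^{-5}$ and $\beta=10^{-6}$. A quantity is *negligible* if it decays faster than every power of $n$. All asymptotic estimates are uniform over the algorithm and the parameters. For symmetric matrices we write
$$S\circ B=\mathcal T_SB=(SB+BS)/2 .$$
The map $\mathcal T_S$ is self-adjoint, has norm at most $\|S\|$, and is PSD when $S$ is.

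### C.1 A concentration inequality

**Lemma C.1.** *Let $z$ have density $e^{-U}$ on an open convex subset of a Euclidean affine space, with $U-\mu|z|^2/2$ convex. Let $F_j$ be matrices with at most $n^2$ rows and columns, and put $v=\max\{\|\sum_jF_jF_j^\top\|,\|\sum_jF_j^\top F_j\|\}$. For $p\ge\ell$ and any smooth vector-valued $g\in L^p$,*
$$\Big(\mathbb E\Big\|\sum_j(g_j-\mathbb Eg_j)F_j\Big\|^p\Big)^{1/p}\le C\sqrt{pv/\mu}\,\big(\mathbb E\|\nabla g\|^p\big)^{1/p},$$
*where $\|\nabla g\|$ is the operator norm of the Jacobian.*

*Proof.* By exhausting the domain with compact convex sets, we may assume that $g$ is Lipschitz. Caffarelli's theorem [15] writes $z$ as a $\mu^{-1/2}$-Lipschitz function of a standard Gaussian vector $x$.

Pisier's inequality [16, Theorem 2.2] states that $\mathbb E\phi(f(x)-\mathbb Ef)\le\mathbb E\phi(\frac\pi2\nabla f(x)x')$ for convex $\phi$, where $x'$ is an independent copy of $x$. Given $x$, this leaves a Gaussian series in the $F_j$ whose coefficients have covariance at most $C\|\nabla g\|^2I/\mu$. By Jensen's inequality we may enlarge the covariance to this bound.

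A series with independent standard coefficients has norm above $u$ with probability at most $2n^2e^{-u^2/2v}$ [17, Theorem 1.5]. Integrating this tail finishes the proof. ∎

### C.2 Giving the algorithm more information

Let $\Xi$ be $\sqrt\beta$ times an independent GOE matrix. At the start we reveal $O=A+\Xi/\beta$. We also construct subspaces $\mathbb R^n=H_0\supseteq\dots\supseteq H_{r+1}$ and put $K_t=H_t^\perp$.

Let $\mathcal F_t$ be generated by the seed, $O$, the answers in the first $t$ rounds, and the vectors $Av$ for $v\in K_t$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$. Round $r+1$ contains no measurements. The space $H_{t+1}$ will be $\mathcal F_t$-measurable.

Let $w^t$ collect the noise variables of the first $t$ rounds. With $j$ ranging over the measurements of those rounds, define
$$S_t=\big((A^{-1})_{H_t}\big)^{-1},\qquad(\mathcal L_tB)_j=n^3\langle Q_j,B\rangle\quad\text{for }B\in\mathrm{Sym}(H_t),$$
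$$\mathcal N_t=(I+\mathcal L_t\mathcal L_t^*)^{-1/2}\mathcal L_t,\qquad R_t=-\mathcal L_t^*w^t,$$
$$Y_t=\mathbb E_tR_t,\qquad\mathcal J_t=\mathcal L_t^*\mathcal L_t-\tfrac n2\mathrm{Cov}_t(R_t).$$
Here $S_t$ is the Schur complement of $A$ on $H_t$. It differs from $A_{H_t}$ by an $\mathcal F_t$-measurable matrix. We have $\|\mathcal N_t\|\le1$, and we write $F_j=\mathcal N_t^*e_j\in\mathrm{Sym}(H_t)$.

**Choice of $H_{t+1}$.** After the measurements of round $t+1$ are chosen, but before they are answered, we shrink $H_t$ as follows.

1. Remove the eigenvectors of $Y_t$ whose eigenvalues exceed $0.01$ in absolute value. Let $k_t$ be their number.
2. If $t=r$, intersect the space with $y^\perp$.
3. Compute the $F_j$ on the current space, including the new measurements. While some unit vector $v$ in the space has $\sum_j|F_jv|^2>\delta n$, remove $v$ and recompute.

Consequently, at every time and for every $B\in\mathrm{Sym}(H_t)$,
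$$\sum_jF_j^2\preceq\delta nI,\qquad\|\mathcal N_t\mathcal T_B\|_F^2=\sum_j\|B\circ F_j\|_F^2\le\delta n\|B\|_F^2. \tag{8}$$

To count the removals in step 3, consider $\log\det(I+\mathcal L\mathcal L^*)\ge0$. A new measurement raises it by at most $\log(1+n^6)$, and shrinking the space never raises it. Let $\mathcal P_v$ project onto the orthogonal complement of $\mathrm{Sym}(H\cap v^\perp)$ in $\mathrm{Sym}(H)$. A removal in step 3 changes the potential by
$$\log\det(I-\mathcal N\mathcal P_v\mathcal N^*)\le-\sum_j\|\mathcal P_vF_j\|_F^2\le-\sum_j|F_jv|^2<-\delta n .$$
So the total number of such removals, over all rounds, is at most
$$q\log(1+n^6)/(\delta n)=o(\delta n). \tag{9}$$

**The posterior.** Given $O$, the pair $(A,w)$ has density proportional to
$$\det(A)^{\nu/2}\exp\Big(-\frac n2\operatorname{tr}A-\frac{n\beta}4\|O-A\|_F^2-\frac n4|w|^2\Big). \tag{10}$$
Each round reveals a linear function of $(A,w)$ that is determined by the past. By induction, the law of $(A,w)$ given $\mathcal F_t$ is (10) restricted to an affine subspace. Lemma C.1 therefore applies to it with $\mu=\beta n/2$.

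**Rare events.** Put $\Theta=n+\|A\|+\|A^{-1}\|+\|\Xi\|+|w|$. Let $\mathcal B$ be the event that one of the bounds
$$\|A\|\le5,\qquad\|A^{-1}\|\le n^2,\qquad\|\Xi\|\le0.003,\qquad|w|\le n$$
fails. Outside $\mathcal B$ we have $\Theta\le2n^2$. By Fact 2.4 and Gaussian tails, $\mathbb P(\mathcal B)\le e^{-\ell^5}$ and $\mathbb E\Theta^{2\ell^3}\le e^{O(\ell^4)}$.

Call a time $t$ *regular* if $\mathbb E_t[1_{\mathcal B}\Theta^{\ell^3}]\le e^{-\ell^4}$. By the Cauchy–Schwarz and Markov inequalities, all times are regular except with negligible probability.

### C.3 Identities for the posterior

Fix $t$, condition on $\mathcal F_t$, and drop the index $t$. In this subsection $\Xi$ means $\Xi_{H_t}$ and $w$ means $w^t$. Both are affine functions of $S$, with $d\Xi=-\beta\,dS$ and $dw=-\mathcal L\,dS$.

The matrix $R$ can fluctuate wildly. We construct a stable matrix $\hat Y$ with the same mean. Put $\zeta=(\nu+\dim H+1)/n$ and
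$$\Gamma=I+\mathcal N\mathcal T_{S-I}\mathcal N^*=(I+\mathcal L\mathcal L^*)^{-1/2}(I+\mathcal L\mathcal T_S\mathcal L^*)(I+\mathcal L\mathcal L^*)^{-1/2}.$$
Since $\mathcal T_S\succeq0$, we always have $\|\Gamma^{-1}\|\le1+\|\mathcal L\|^2\le n^8$. Define an operator $\mathcal R$ and a matrix $\Omega$ by
$$\mathcal R=\mathcal N^*\Gamma^{-1}\mathcal N=\mathcal L^*(I+\mathcal L\mathcal T_S\mathcal L^*)^{-1}\mathcal L,\qquad\langle\Omega,B\rangle=\tfrac2n\operatorname{tr}(\mathcal R\mathcal T_S\mathcal T_B).$$
Finally, put $\tilde w=(I+\mathcal L\mathcal L^*)^{-1/2}w$ and
$$\Phi=\zeta I-S+S\circ\Xi-\Omega,\qquad g=\Gamma^{-1}(\mathcal N\Phi-\tilde w),\qquad\hat Y=\mathcal N^*g=\sum_jg_jF_j .$$

**Lemma C.2.** *Given $\mathcal F_t$, the following hold.*

- **(a)** $\rho\,\mathbb ES^{-1}=I+Y-\mathbb E\Xi$.
- **(b)** $\mathbb E\hat Y=Y$.
- **(c)** $\mathbb ES=\zeta I-\mathbb E[S\circ(\hat Y-\Xi)+\Omega]$.
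- **(d)** $\langle B,\mathcal JB\rangle\le\mathbb E[\langle B,\mathcal RB\rangle-\langle B,\partial_\eta\hat Y\rangle]$ *for fixed $B$, where $\partial_\eta$ is the derivative in $S$ along $\eta=S\circ\mathcal RB$.*

*Proof.* By (10), the log-density of $S$ has gradient $\frac n2(\rho S^{-1}-I+\Xi-R)$. For a vector field $\eta$, put
$$\mathcal A(\eta)=\tfrac2n\operatorname{div}\eta+\langle\rho S^{-1}-I+\Xi-R,\eta\rangle .$$
Integration by parts gives
$$\mathbb E[f\,\mathcal A(\eta)]=-\tfrac2n\,\mathbb E\,\partial_\eta f. \tag{11}$$
There are no boundary terms. The density vanishes like $\det(S)^{\nu/2}$ and has Gaussian tails, while the functions and fields used below are smooth on the closed cone with polynomial growth. Taking $f=1$ and constant $\eta$ gives (a).

For a fixed matrix $V$, $\operatorname{tr}\mathcal T_V=\frac12(\dim H+1)\operatorname{tr}V$. So for a field $V=V(S)$ with derivative $\partial V$,
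$$\mathcal A(S\circ V)=\langle V,\zeta I-S+S\circ\Xi-S\circ R\rangle+\tfrac2n\operatorname{tr}(\mathcal T_S\,\partial V). \tag{12}$$
Take $V=\mathcal RB$ with $B=B(S)$. Then $\partial V=-\mathcal R\mathcal T_V+\mathcal R\,\partial B$. By taking adjoints, $\frac2n\operatorname{tr}(\mathcal T_S\mathcal R\mathcal T_V)=\langle\Omega,V\rangle$. Also
$$R-\mathcal R\mathcal T_SR=-\mathcal L^*(I+\mathcal L\mathcal T_S\mathcal L^*)^{-1}w=-\mathcal N^*\Gamma^{-1}\tilde w,$$
so $\mathcal R(\Phi-S\circ R)=\hat Y-R$. Thus (12) becomes
$$\mathcal A(S\circ\mathcal RB)=\langle B,\hat Y-R\rangle+\tfrac2n\operatorname{tr}(\mathcal T_S\mathcal R\,\partial B). \tag{13}$$

Constant $B$ and $f=1$ give (b). The choice $B=S\circ V$ with constant $V$ gives $\mathbb E[S\circ R]=\mathbb E[S\circ\hat Y+\Omega]$. Substituting this into the expectation of (12), again with constant $V$, gives (c).

For (d), use constant $B$ in (13) and $f=\langle B,\hat Y+R\rangle$ in (11). We have $\partial_\eta R=\mathcal L^*\mathcal L\eta=(\mathcal L^*\mathcal L-\mathcal R)B$. Together with (b), this yields
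$$\mathrm{Var}\langle B,R\rangle-\mathrm{Var}\langle B,\hat Y\rangle=\tfrac2n\,\mathbb E\big\langle B,(\mathcal L^*\mathcal L-\mathcal R)B+\partial_\eta\hat Y\big\rangle .$$
Dropping the second variance proves (d). ∎

**Lemma C.3.** *Outside $\mathcal B$, and when $\Gamma\succeq I/2$,*
$$\|\Omega\|\le C\sqrt\delta,\qquad|dg|\le C(1+\|\hat Y\|)\big(\|dS\|_F+\|d\Xi\|_F+|d\tilde w|\big),$$
*where $g$ is viewed as a function of $(S,\Xi,\tilde w)$. Without these conditions, the bounds hold with $\Theta^C$ in place of $C$, and $\|\hat Y\|\le\Theta^C$.*

*Proof.* We have $\langle\Omega,B\rangle=\frac2n\operatorname{tr}(\Gamma^{-1}\mathcal N\mathcal T_S\,\mathcal T_B\mathcal N^*)$ and $\|S\|\le\|A\|$. Let $B=vv^\top$ with $|v|=1$. The map $\mathcal T_B\mathcal N^*$ has rank at most $n$, and Frobenius norm at most $\sqrt{\delta n}$ by (8). Its trace norm is thus at most $n\sqrt\delta$, which bounds $\|\Omega\|$.

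Differentiating gives
$$\langle d\Omega,B\rangle=\tfrac2n\operatorname{tr}\big(\Gamma^{-1}\,\mathcal N\mathcal T_{dS}\,(I-\mathcal R\mathcal T_S)\,\mathcal T_B\mathcal N^*\big).$$
Two applications of (8) yield $\|d\Omega\|_F\le C\delta\|dS\|_F$. Hence $\|d\Phi\|_F\le C(\|dS\|_F+\|d\Xi\|_F)$. The bound on $dg$ follows from
$$dg=\Gamma^{-1}\big(\mathcal N(d\Phi-dS\circ\hat Y)-d\tilde w\big).$$
For the unconditional bounds, use $\|\Gamma^{-1}\|\le n^8$ in the same formulas. ∎

### C.4 One round

Call a time $t$ *good* if it is regular, $\dim K_t\le\delta n$, and
$$\|\mathbb E_tS_t-I\|\le\tfrac14,\qquad\rho\,\mathbb E_tS_t^{-1}\succeq\tfrac12I,\qquad\mathcal J_t\preceq C_*\mathcal N_t^*\mathcal N_t. \tag{14}$$
The absolute constant $C_*$ is fixed in the next proof. At time $0$ there are no measurements, so $\hat Y$, $\Omega$ and $\mathcal J$ vanish. By Lemma C.2, time $0$ is good whenever it is regular.

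Split $S_t$ into blocks, with index $1$ for $H_t\ominus H_{t+1}$ and index $2$ for $H_{t+1}$.

**Lemma C.4.** *Suppose $t$ is good and $\dim K_{t+1}\le\delta n$. Given $\mathcal F_t$, except with negligible probability, $S_{11}\succeq I/2$ and (14) holds at time $t+1$.*

*Proof.* The objects $\mathcal N,F_j,\Gamma,g,\hat Y$ refer to time $t+1$. Note that $\mathcal N$ and the $F_j$ are $\mathcal F_t$-measurable.

*Step 1: $S_{11}$ and $\Gamma$ are bounded below.* Consider three operators that depend linearly on $S_t$:
$$S_{11},\qquad\mathcal N\mathcal T_{S_{22}}\mathcal N^*,\qquad u\mapsto S_{12}\,(\mathcal N^*u),$$
where the last takes values in matrices with the Frobenius norm. Expand each in orthonormal coordinates of its block, and let $k\le\delta n$ be the size of block $1$. In each case the parameter $v$ of Lemma C.1 is at most $\delta n$.

- For the first, an orthonormal basis of $\mathrm{Sym}(\mathbb R^k)$ has $\sum_aE_a^2=\frac{k+1}2I$.
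- For the second, $\sum_a|\mathcal N\mathcal T_{E_a}\mathcal N^*u|^2=\|\mathcal N\mathcal T_{\mathcal N^*u}\|_F^2\le\delta n|u|^2$ by (8).
- For the third, the two sums that define $v$ are $k\mathcal N\mathcal N^*$ and the map $X\mapsto X\sum_jF_j^2$.

Apply Lemma C.1 with $p=\ell^4$. Each operator is within $O(\ell^{-1/2})$ of its conditional mean, except with probability $e^{-\ell^4}$. By the first condition in (14), we then have $S_{11}\succeq I/2$. Since $S_{t+1}=S_{22}-S_{21}S_{11}^{-1}S_{12}$, every unit vector $u$ also satisfies
$$u^\top\Gamma u=u^\top(I+\mathcal N\mathcal T_{S_{22}-I}\mathcal N^*)u-\|S_{11}^{-1/2}S_{12}\,\mathcal N^*u\|_F^2\ge\tfrac34-2\cdot\tfrac1{16}-o(1)\ge\tfrac12 .$$
So the event $\mathcal G_0=\mathcal B^c\cap\{S_{11}\succeq I/2,\ \Gamma\succeq I/2\}$ fails with conditional probability at most $4e^{-\ell^4}$.

*Step 2: $\hat Y$ is small.* We have $dS_{t+1}=V^\top dS_t\,V$ with $V=\binom{-S_{11}^{-1}S_{12}}{I}$. View $g$ as a function of $(A,w)$ on the affine space of time $t$. By Lemma C.3, $\|\nabla g\|\le C(1+\|\hat Y\|)$ on $\mathcal G_0$, and $\|\nabla g\|\le\Theta^C$ everywhere.

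Take $p=\ell^2$. By regularity and Step 1, $1_{\mathcal G_0^c}\Theta^C$ has conditional $L^p$ norm $o(1)$. Lemma C.1 and (8) therefore give
$$\big(\mathbb E_t\|\hat Y-\mathbb E_t\hat Y\|^p\big)^{1/p}\le C\ell\sqrt\delta\,\Big(1+\big(\mathbb E_t\|\hat Y\|^p\big)^{1/p}\Big).$$
The new noise variables have mean zero given $\mathcal F_t$. So Lemma C.2(b) gives $\mathbb E_t\hat Y=\mathbb E_tR_{t+1}=(Y_t)_{H_{t+1}}$. This matrix has norm at most $0.01$ by the choice of $H_{t+1}$.

Since $\ell\sqrt\delta=o(1)$ and the moments are finite, we can absorb the last term and obtain $(\mathbb E_t\|\hat Y\|^p)^{1/p}\le0.011$. Hence $\mathcal G=\mathcal G_0\cap\{\|\hat Y\|\le0.02\}$ fails with negligible conditional probability.

*Step 3: the conditions at time $t+1$.* For any fixed $C$, regularity makes $\mathbb E_t[1_{\mathcal G^c}\Theta^C]$ negligible. By Markov's inequality, $\mathbb E_{t+1}[1_{\mathcal G^c}\Theta^C]\le1/n$ except with negligible probability. In that case Lemma C.2(a)–(c) and Lemma C.3 give
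$$\|\rho\,\mathbb E_{t+1}S_{t+1}^{-1}-I\|\le0.023+o(1),\qquad\|\mathbb E_{t+1}S_{t+1}-I\|\le0.05+5\cdot0.023+o(1).$$

It remains to bound $\mathcal J_{t+1}$ by Lemma C.2(d). Along $\eta=S\circ\mathcal RB$ we have $dS=\eta$, $d\Xi=-\beta\eta$ and $d\tilde w=-\mathcal N\eta$. On $\mathcal G$ we have $\|\eta\|_F\le10|\mathcal NB|$, and so
$$\langle B,\mathcal RB\rangle+|\langle\mathcal NB,\partial_\eta g\rangle|\le C|\mathcal NB|^2 .$$
Off $\mathcal G$ the same holds with $\Theta^C$ in place of $C$. This proves the third condition in (14) with an absolute $C_*$. That condition was not used at time $t$, so $C_*$ does not grow with $t$. ∎

### C.5 Proof of Theorem 5.1

*Step 1: few directions are revealed.* Let $t_*$ be the first $t\le r$ that is not good or has $\dim K_{t+1}>\delta n$. If there is none, put $t_*=r+1$ and $k_{r+1}=0$. This is a stopping time. By Lemma C.4, the time $t_*$ is itself good except with negligible probability.

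Consider
$$\Psi_t=\mathbb E_t\|R_t\|_F^2-\tfrac2n\operatorname{tr}(\mathcal L_t^*\mathcal L_t)=\|Y_t\|_F^2-\tfrac2n\operatorname{tr}\mathcal J_t .$$
Let $\mathcal P$ project $\mathrm{Sym}(H_t)$ onto $\mathrm{Sym}(H_{t+1})$. In the first expression for $\Psi_{t+1}$, the new measurements contribute equally to both terms in expectation. Hence
$$\mathbb E_t\Psi_{t+1}=\|\mathcal PY_t\|_F^2-\tfrac2n\operatorname{tr}(\mathcal P\mathcal J_t).$$
Put $\Delta_t=\dim K_{t+1}-\dim K_t$. By (8) at time $t$, $\sum_j\|(I-\mathcal P)F_j\|_F^2\le2\delta n\Delta_t$. Also $\|Y_t\|_F^2-\|\mathcal PY_t\|_F^2\ge10^{-4}k_t$. So for $t<t_*$, (14) gives
$$\Psi_t-\mathbb E_t\Psi_{t+1}\ge10^{-4}k_t-4C_*\delta\Delta_t .$$

If $t_*$ is good, then $\Psi_{t_*}\ge10^{-4}k_{t_*}-2C_*q/n$. In any case $\Psi_{t_*}\ge10^{-4}k_{t_*}-n^8$. Since $\Psi_0=0$ and $\sum_{t<t_*}\Delta_t\le\delta n$, summing gives
$$\mathbb E\sum_{t\le t_*}k_t\le C(\delta^2n+q/n)+o(1)=o(\delta n).$$
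Combine this with (9) and Markov's inequality. With probability $1-o(1)$, the dimension limit is not exceeded, and so $t_*=r+1$. By Lemma C.4, we may also assume that $S_{11}\succeq I/2$ in every round.

*Step 2: each round uncovers little of $A^{-1}$.* Let $G_t$ be the inverse of $A_{K_t}$, extended by zero. Let $P_t$ be the restriction of $I-G_tA$ to $H_t$. Both are $\mathcal F_t$-measurable. Block inversion of $A$ and of $A_{K_{t+1}}$ gives
$$A^{-1}=G_t+P_tS_t^{-1}P_t^\top,\qquad G_{t+1}=G_t+P_t(S_{11}^{-1}\oplus0)P_t^\top .$$
On the event of Step 1, the second condition in (14) yields
$$G_{t+1}-G_t\preceq2P_tP_t^\top\preceq4\rho\,P_t(\mathbb E_tS_t^{-1})P_t^\top\preceq4\rho\,\mathbb E_tA^{-1}.$$
Thus $\|G_{r+1}\|\le4\rho\sum_{t=0}^r\mathbb E_t\|A^{-1}\|$. By Fact 2.4, the right side has expectation $O(r/\rho)$. So $\|G_{r+1}\|\le r/(c_0\rho)$ with probability at least $0.9$, for a small absolute $c_0$.

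Finally, $y\in K_{r+1}$ implies $y^\top Ay\ge1/\|G_{r+1}\|$. ∎

### C.6 Proof of Theorem 5.2

In both parts we pad an $n\times n$ instance with zeros to dimension $d$.

*The first bound.* We include a short proof, using the spectrum from [1]. Let $n=\lfloor1/\epsilon\rfloor$ and $A=I-2vv^\top$, where $v$ is a uniform unit vector. This matrix must be rejected with probability $2/3$.

Let $\Pi$ project onto the span of the at most $2q$ query vectors. Even if their inner products with $v$ are revealed, the remaining part of $v$ stays rotation invariant. Hence $\mathbb E|\Pi v|^2\le2q/n$. If $|\Pi v|^2\le1/2$, then $\Pi A\Pi$ is PSD and gives the same answers, so the tester accepts. Thus $4q/n\ge2/3$.

*The second bound.* We may assume that $\epsilon$ is small. Fix $a=\min\{1/48,\ c_0/(16C_0)\}$ and put
$$n=\Big\lfloor\frac{a^3}{\epsilon r^2}\Big\rfloor,\qquad\nu=\Big\lfloor\frac{an}r\Big\rfloor,\qquad\theta=2C_0\rho^2 .$$
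Since $r\le\epsilon^{-1/4}$, we have $n\ge c\epsilon^{-1/2}$ and $\nu\ge c\sqrt n$. So $n,\nu,r$ satisfy the hypotheses of Theorem 5.1, and $a/(2r)\le\rho\le a/r$.

Let $A\sim\mathsf W(n,\nu)$, let $Z$ be an independent GOE matrix, and run the tester on
$$\tilde A=A+n^{-3}Z-\theta I .$$
By Fact 2.4, with probability $1-o(1)$ we have $\|\tilde A\|_1\le6n$ and $\lambda_{\min}(\tilde A)\le-\rho^2/2\le-6\epsilon n$. The tester therefore rejects with probability at least $2/3-o(1)$.

By Gram–Schmidt, we may take its measurements to be symmetric and orthonormal without adding rounds. The values $\langle Q_j,Z\rangle$ are then independent $N(0,2/n)$ variables, independent of $A$. Up to the known shifts $\theta\operatorname{tr}Q_j$, the answers are those of Theorem 5.1.

Let $\mathcal H$ be generated by the seed and the answers. Put $M=\mathbb E[\tilde A\mid\mathcal H]$, and let $y$ be a unit eigenvector for $\lambda_{\min}(M)$. With the same seed, $M$ produces the same answers as $\tilde A$. So whenever the tester rejects, $M$ is not PSD, and
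$$\mathbb E[y^\top Ay\mid\mathcal H]<\theta+n^{-3}\,\mathbb E\big[\|Z\|\mid\mathcal H\big].$$
The last term is at most $\theta$ except with probability $o(1)$. Since $y^\top Ay\ge0$, the conditional Markov inequality gives $\mathbb P(y^\top Ay<4\theta)\ge1/3-o(1)$.

On the other hand, $4\theta\le8C_0a\rho/r<c_0\rho/r$. This contradicts Theorem 5.1 unless
$$q>\frac{n^2}{\log^{12}n}\ge\frac c{\epsilon^2r^4L^{12}}.\qquad\blacksquare$$
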